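# The integrality gap of 2-stage robust MILP with column-wise uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive gap between a two-stage robust problem with continuous recourse and its continuous relaxation. The problem has $T$ recourse constraints and $p$ integer decision variables, which are subject only to bounds. Each first-stage column has its own uncertainty set, and the first-stage data and the dual variables are normalized. We begin with sets defined by integer budgets. The gap is then bounded independently of $p$, and its worst value is $(2/\pi)^T\,T!$ up to a polynomial factor in $T$. We also give the worst value for each common budget, with the same precision. We next show that no such bound exists for general sets: for fixed $T\ge5$ the worst gap has order $p^{(T-4)/(2T-2)}$, already for segments. Last, for a production problem with uncertain outputs and unlimited purchases, the worst gap is $2^{T/2}$ up to a polynomial factor.

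## 1 Introduction

This paper is concerned with the cost of integrality in two-stage robust linear programming. Soyster [18] introduced linear programs in which each column ranges over its own uncertainty set. Two ideas have since been used to make such models less conservative: budgets of uncertainty [6], and recourse variables, chosen once the data are known [5]. Billionnet, Costa and Poirion [7] combine them. They give a budget to each column of a two-stage mixed-integer linear program (MILP), and solve it by constraint generation.

A deterministic MILP with few constraints is close to its relaxation, however many variables it has, because a basic solution has few fractional coordinates. The Shapley–Folkman lemma extends this principle to separable problems [1]. We ask whether it holds for the model of [7]. It does when only the right-hand side and the recourse matrix are uncertain. When the first-stage columns are uncertain, a decision produces a Minkowski sum of sets instead of a vector, and the usual argument no longer applies.

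We have not found this question in the literature. Work on column-wise or budgeted uncertainty has compared adjustable solutions with static or affine ones [2, 10], and relaxations of discrete problems have been studied for uncertain objectives [11]. The closest results come from discrepancy theory. For budgets, the discrepancy bound for axis-parallel boxes [16] leads to a gap $O_T(\log^{T-1/2}p)$. This route cannot remove $p$, since the discrepancy of boxes is unbounded [15]. For segments, the question is close to the approximation of zonoids by zonotopes [8, 14, 17].

We assume that the integer variables are subject only to bounds, and we use the normalization of Section 2. The worst additive gaps are then as follows, where $\approx$ means equality up to a polynomial factor in $T$.

| Uncertainty of the first-stage columns | Recourse | Worst gap |
|---|---|---|
| common budget $\gamma\in\{1,\dots,T-1\}$, any $p$ | general | $\approx\binom{T-2}{\gamma-1}\,T!/\pi^T$ |
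| any integer budgets, any $p$ | general | $\approx(2/\pi)^T\,T!$ |
| compact sets, or segments; fixed $T\ge5$ | general | $\Theta_T\big(p^{(T-4)/(2T-2)}\big)$ |
| compact sets, or integer budgets; any $p$ | identity matrix | $\approx2^{T/2}$ |

The first two lines are the main result: with budgets the principle survives, but the bound $T+1$ of the deterministic case becomes factorial. These are worst cases over instances of all sizes. The instances that give the factorial have $e^{O(T^2)}$ decision variables, and we do not restrict their number of recourse variables. For general sets the gap is bounded when $T\le3$. When $T=4$ we prove only that it is $O(\log p)$.

Section 2 defines the gap and recalls three known tools. Section 3 gives an integral formula for the worst-case contribution of a column. In Section 4 we use it to round fractional solutions, and we build matching instances. Section 5 treats other uncertainty sets, and Section 6 a production problem. The two proofs needed in Section 5 are placed in Annexes 1 and 2.

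## 2 A robust problem and its continuous relaxation

Let $T\ge2$, $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q_+$. Column $A_i$ of the $T\times p$ matrix $A$ ranges over a nonempty compact set $\mathcal A_i$. The pair $(B,d)$ ranges over a nonempty compact set $\mathcal W$. The robust cost of a decision $x\ge0$ is

$$F(x)=\alpha x+\sup_{\substack{A_i\in\mathcal A_i,\ i=1,\dots,p\\ (B,d)\in\mathcal W}}\ \min\{\beta y:\ By\ge d-Ax,\ y\in\mathbb R^q_+\}.$$

The robust problem and its relaxation are

$$PR:\ \min_{x\in\{0,1\}^p}F(x),\qquad\qquad \overline{PR}:\ \min_{x\in[0,1]^p}F(x).$$

The *gap* is the difference of their optimal values.

An additive gap needs a unit. Let

$$\Delta_0=\Big\{\lambda\in\mathbb R^T_+:\sum_t\lambda_t\le1\Big\},\qquad \Delta=\Big\{\lambda\in\mathbb R^T_+:\sum_t\lambda_t=1\Big\}.$$

We call an instance *normalized* if:

- $|\alpha_i|\le1$ and $\mathcal A_i\subseteq[-1,1]^T$ for all $i$;
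- the dual region $Q(B)=\{\lambda\ge0:\lambda B\le\beta\}$ is contained in $\Delta_0$ for every possible $B$.

The second condition implies that the recourse problem is always feasible. Under the full recourse property of [7], normalization is only a choice of units. Indeed, the dual variables can then be restricted to $\sum_t\lambda_t\le L$ for some $L>0$ [7, Proposition 2 and Section 5.1]. Adding to $B$ an all-one column of cost $L$ leaves $F$ unchanged. Rescaling the rows and the costs gives a normalized instance whose unit of cost is $\max(\|\alpha\|_\infty,La)$, where $a$ bounds the absolute values of the entries of $A$.

Put $h_i(\lambda)=\max_{A_i\in\mathcal A_i}(-\lambda A_i)$. This function is convex and positively homogeneous. By linear programming duality,

$$F(x)=\alpha x+\sup_{(B,d)\in\mathcal W}\ \max_{\lambda\in Q(B)}\Big[\lambda d+\sum_ix_ih_i(\lambda)\Big].\tag{1}$$

Given $x^*\in[0,1]^p$, we write $r_x(\lambda)=\sum_i(x_i-x_i^*)h_i(\lambda)$. In a normalized instance, (1) gives

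$$F(x)-F(x^*)\le \operatorname{err}(x,x^*):=|\alpha(x-x^*)|+\max_{\lambda\in\Delta_0}|r_x(\lambda)|.\tag{2}$$

All our upper bounds are proved by rounding an arbitrary $x^*$. They therefore extend to nonnegative integer variables with integer bounds, by rounding the fractional parts. One may also add continuous decision variables, constrained among themselves, and leave their values unchanged. We exclude other first-stage constraints, since they can make the integer problem infeasible while the relaxation is feasible.

If $A$ is certain, a vertex of $\{x\in[0,1]^p:Ax=Ax^*,\ \alpha x=\alpha x^*\}$ has at most $T+1$ fractional coordinates. Rounding them to the nearest integer shows that the gap is at most $T+1$, whatever $\mathcal W$ is.

The *budgeted sets* of [7, Section 5.1] are

$$\mathcal A_i=\Big\{\bar A_i-\Gamma_i\circ\xi:\ \xi\in[0,1]^T,\ \sum_t\xi_t\le\gamma_i\Big\},$$

where $\Gamma_i\ge0$, the budget $\gamma_i$ is a nonnegative integer, and $\circ$ is the coordinatewise product. Let $\operatorname{top}_\gamma(u)$ be the sum of the $\gamma$ largest coordinates of $u$. For $\lambda\ge0$,

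$$h_i(\lambda)=-\lambda\bar A_i+\operatorname{top}_{\gamma_i}(\Gamma_i\circ\lambda).\tag{3}$$

If $\gamma_i=0$ or $\gamma_i\ge T$, the column can be replaced by a certain one. We thus assume $1\le\gamma_i\le T-1$. Normalization then gives $\bar A_i\in[-1,1]^T$ and $\Gamma_i\in[0,2]^T$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A subscript $T$ allows dependence on $T$. We use three known results.

**(R1)** *Subgaussian rounding* ([4], a form of Banaszczyk's theorem [3]). Let $w_1,\dots,w_p$ be vectors of norm at most 1 in a real Hilbert space, and let $x^*\in[0,1]^p$. There is a random $x\in\{0,1\}^p$ such that $Y=\sum_i(x_i-x_i^*)w_i$ satisfies $\mathbb E\,e^{\langle v,Y\rangle}\le e^{5\|v\|^2}$ for all $v$.

**(R2)** *Dudley's inequality* [20, Section 8.1]. Let $Y$ be as above. If a set $V\ni0$ is covered by $N(\varepsilon)$ balls of radius $\varepsilon$ for each $\varepsilon>0$, then $\mathbb E\sup_{v\in V}|\langle v,Y\rangle|\le C\int_0^\infty\sqrt{\ln N(\varepsilon)}\,d\varepsilon$.

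**(R3)** *Partial rounding* [13]. Let $v_j\in\mathbb R^p$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le p/16$. For every $x^*\in[0,1]^p$ there is $x\in[0,1]^p$, with at least $p/2$ integer coordinates, such that $|\langle x-x^*,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

In [13] the family is finite and the coordinates are arbitrarily close to integers. The exact form above, for a countable family, follows by compactness.

## 3 The worst-case contribution of a column

To apply (R1), we want to write $\operatorname{top}_\gamma(\Gamma\circ\lambda)$ as the inner product of a vector depending on the column and a vector depending on $\lambda$, both of bounded norm. We first reduce $\operatorname{top}_\gamma$ to minima.

**Proposition 1.** *Let $1\le\gamma\le T-1$. Put $c_{\gamma,1}=1$ and $c_{\gamma,k}=(-1)^{k-\gamma}\binom{k-2}{\gamma-1}$ for $k\ge2$. For $u\in\mathbb R^T_+$,*

$$\operatorname{top}_\gamma(u)=\sum_{\emptyset\ne S\subseteq\{1,\dots,T\}}c_{\gamma,|S|}\min_{t\in S}u_t .$$

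*All these coefficients have absolute value at most $\binom{T-2}{\gamma-1}$.*

*Proof.* Let $j(w)=|\{t:u_t>w\}|$. Then

$$\operatorname{top}_\gamma(u)=\int_0^\infty\min(\gamma,j(w))\,dw,\qquad \sum_{|S|=k}\min_{t\in S}u_t=\int_0^\infty\binom{j(w)}k\,dw .$$

The sequence $j\mapsto\min(\gamma,j)$ starts with $0,1$, and its second forward difference is $-\mathbf 1[j=\gamma-1]$. Its $k$-th difference at $0$ is therefore $c_{\gamma,k}$. Newton's formula gives $\min(\gamma,j)=\sum_{k\ge1}c_{\gamma,k}\binom jk$, and we integrate this identity. □

A minimum can in turn be written as an integral of monomials with complex exponents. The formula is of the classical Perron–Mellin type. What matters here is the total mass of its kernel.

For $k\ge2$, let $H_k=\{\eta\in\mathbb R^k:\sum_t\eta_t=0\}$, with the measure

$$dm_k=\frac{k}{(2\pi)^{k-1}}\ \frac{d\eta_1\cdots d\eta_{k-1}}{\prod_{t=1}^k|1+\mathrm i\eta_t|}.$$

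This measure is invariant under permutations of the $k$ coordinates. Let $H_1=\{0\}$, with unit mass $m_1$. Put

$$\omega(\eta)=\prod_t\frac{|1+\mathrm i\eta_t|}{1+\mathrm i\eta_t},\qquad R(\eta)=\max_t|1+\mathrm i\eta_t|\ge1 .$$

We use the convention $0^s=0$ when $\operatorname{Re}s>0$.

**Proposition 2.** *For $1\le k\le T$ and $u\in\mathbb R_+^k$,*

$$\int_{H_k}R^{1/T}\,dm_k\le\frac{2e\,k\cdot k!}{\pi^{k-1}},\qquad \min_tu_t=\int_{H_k}\omega(\eta)\prod_{t=1}^ku_t^{(1+\mathrm i\eta_t)/k}\,dm_k(\eta).$$

*Proof.* The case $k=1$ is immediate, so let $k\ge2$.

By symmetry, the first integral is $k$ times the integral over the region where $R=|1+\mathrm i\eta_k|$. Substitute $\eta_t=\sinh s_t$ for $t<k$, so that $d\eta_t/|1+\mathrm i\eta_t|=ds_t$. In this region $R\ge\frac12e^{\|s\|_\infty}$. The integral is thus at most

$$\frac{2k^2}{(2\pi)^{k-1}}\int_{\mathbb R^{k-1}}e^{-(1-1/T)\|s\|_\infty}ds=\frac{2k^2\,(k-1)!}{\pi^{k-1}(1-1/T)^{k-1}}.$$

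Since $(1-1/T)^{T-1}\ge1/e$, the inequality follows.

Both sides of the identity are positively homogeneous of degree one, and both vanish if some $u_t=0$. We may therefore take $u_k=1$ and $u_t=e^{kz_t}$ for $t<k$. Consider the continuous function

$$\varphi(z)=e^{-\sum_{t<k}z_t}\min_tu_t=\int_{-\infty}^0ke^{kw}\prod_{t<k}\big(e^{-z_t}\mathbf 1[z_t\ge w]\big)\,dw .$$

By Fubini's theorem it is integrable. With $\eta_k=-\sum_{t<k}\eta_t$, its Fourier transform is

$$\int\varphi(z)e^{-\mathrm i\sum_{t<k}\eta_tz_t}dz=\int_{-\infty}^0ke^{kw}\prod_{t<k}\frac{e^{-(1+\mathrm i\eta_t)w}}{1+\mathrm i\eta_t}\,dw=\frac{k}{\prod_{t\le k}(1+\mathrm i\eta_t)}.$$

This transform is integrable by the first part. Fourier inversion, followed by multiplication by $e^{\sum_{t<k}z_t}$, gives the identity. □

For each nonempty $S\subseteq\{1,\dots,T\}$, take a copy of $(H_{|S|},m_{|S|})$ with coordinates indexed by $S$. Let $(\Omega,m)$ be their disjoint union. Since $\binom Tk k!=T!/(T-k)!$, we have

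$$m(\Omega)\le\int_\Omega R^{1/T}dm\le\sum_{k=1}^T\binom Tk\frac{2e\,k\cdot k!}{\pi^{k-1}}\le W:=2\pi e^{\pi+1}\,T\,\frac{T!}{\pi^T}.\tag{4}$$

For $u\in[0,1]^T$, define $\chi_u(S,\eta)=\prod_{t\in S}u_t^{(1+\mathrm i\eta_t)/|S|}$. Then $|\chi_u|\le1$, $\chi_0=0$ and $\chi_{u\circ\lambda}=\chi_u\chi_\lambda$. Propositions 1 and 2 give

$$\operatorname{top}_\gamma(u\circ\lambda)=\int_\Omega c_{\gamma,|S|}\,\omega\,\chi_u\,\chi_\lambda\,dm\qquad(u,\lambda\in[0,1]^T).\tag{5}$$

## 4 The gap for budgeted uncertainty

### 4.1 Rounding a fractional solution

**Proposition 3.** *Consider a normalized instance with budgeted sets, and let $\kappa=\max_i\binom{T-2}{\gamma_i-1}$. For every $x^*\in[0,1]^p$ there is $x\in\{0,1\}^p$ with*

$$\operatorname{err}(x,x^*)\le C\,T^{5/2}\,\kappa\,\frac{T!}{\pi^T}.$$

*Proof.* Regard $L^2(\Omega,m;\mathbb C)$ as a real Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int\bar fg\,dm$. Let $U_i$ be the complex conjugate of $c_{\gamma_i,|S|}\,\omega\,\chi_{\Gamma_i/2}$. By (4) and (5),

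$$\|U_i\|\le\kappa\sqrt W,\qquad \operatorname{top}_{\gamma_i}(\Gamma_i\circ\lambda)=2\langle U_i,\chi_\lambda\rangle .$$

Apply (R1) to the vectors

$$w_i=\frac1{\sqrt2}\Big(\frac{U_i}{\kappa\sqrt W},\ \frac{(\alpha_i,\bar A_i)}{\sqrt{T+1}}\Big)\in L^2(\Omega,m;\mathbb C)\oplus\mathbb R^{T+1},$$

and write $Y=(Y',Y'')$. By (3),

$$\operatorname{err}(x,x^*)\le2\sqrt{T+1}\,\|Y''\|_2+2\kappa\sqrt{2W}\,\sup_{\lambda\in\Delta_0}|\langle Y',\chi_\lambda\rangle|.\tag{6}$$

Each coordinate of $Y''$ has second moment at most $C$, so the first term has expectation at most $CT$.

For the second term we need covering numbers. The map $a\mapsto a^{1+\mathrm i\eta_t}$ is $|1+\mathrm i\eta_t|$-Lipschitz on $[0,1]$. Moreover $|a^{1/k}-b^{1/k}|\le|a-b|^{1/T}$ for $a,b\in[0,1]$ and $k\le T$. Hence, pointwise on $\Omega$,

$$|\chi_\lambda-\chi_\mu|\le\min\big(2,\ TR\,\|\lambda-\mu\|_\infty^{1/T}\big).$$

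We have $\min(2,y)^2\le4y^{1/T}$ for $y\ge0$, and $T^{1/T}\le3/2$. So (4) gives

$$\|\chi_\lambda-\chi_\mu\|^2\le6W\,\|\lambda-\mu\|_\infty^{1/T^2}.$$

For $0<\varepsilon<1$, divide $[0,1]^T$ into cubes of side at most $\varepsilon^{2T^2}$. This shows that $\{\chi_\lambda:\lambda\in\Delta_0\}$ is covered by at most $(2\varepsilon^{-2T^2})^T$ balls of radius $\varepsilon\sqrt{6W}$. One ball suffices for $\varepsilon\ge1$. By (R2),

$$\mathbb E\sup_{\lambda\in\Delta_0}|\langle Y',\chi_\lambda\rangle|\le C\sqrt W\int_0^1\sqrt{T\ln2+2T^3\ln(1/\varepsilon)}\,d\varepsilon\le CT^{3/2}\sqrt W .$$

Since $W\ge1$, the right-hand side of (6) has expectation at most $CT^{3/2}\kappa W$. Some outcome $x$ does at least as well. □

### 4.2 Instances with a large gap

A large rounding error need not produce a large gap, because an integer solution may differ from $x^*$ in a harmless direction. We therefore use a one-sided quantity. Given sets $\mathcal A_1,\dots,\mathcal A_p$, a point $x^*\in[0,1]^p$ and a probability measure $\rho$ with finite support $Z\subset\Delta$, put

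$$D(x^*,\rho)=\min_{x\in\{0,1\}^p}\Big(\max_Zr_x-\int r_x\,d\rho\Big).$$

**Proposition 4.** *Suppose that $\mathcal A_i\subseteq[0,1]^T$ for all $i$. For every $\varepsilon>0$ there is a normalized instance with these sets, and with certain nonnegative $\alpha,\beta,B,d$, whose gap is at least $D(x^*,\rho)-\varepsilon$.*

*Proof.* On $\Delta$ we have $-1\le h_i\le0$. Take $\alpha_i=-\int h_i\,d\rho$ and $d=(K,\dots,K)$, with $K>p$. For $x\in[0,1]^p$, put

$$N_x(\lambda)=\lambda d+\sum_ix_ih_i(\lambda)=\max_A\lambda(d-Ax).$$

This function is convex and positively homogeneous. It is nondecreasing because $d-Ax\ge0$. For $\lambda\in Z$, let

$$w(\lambda)=\frac{K-p}{N_{x^*}(\lambda)}\in\Big[1-\frac pK,\ 1\Big].$$

Let $Q$ be the set of nonnegative vectors lying below some point of $\operatorname{conv}\{w(\lambda)\lambda:\lambda\in Z\}$. It is a down-closed polytope contained in $\Delta_0$. Hence $Q=\{\lambda\ge0:\lambda B\le\beta\}$ for some $B,\beta\ge0$.

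The maximum of $N_x$ on $Q$ is attained at one of the points $w(\lambda)\lambda$. Since $N_x=N_{x^*}+r_x$, formula (1) becomes

$$F(x)=\alpha x+K-p+\max_{\lambda\in Z}w(\lambda)r_x(\lambda).$$

Finally $\alpha(x-x^*)=-\int r_x\,d\rho$, and $|r_x|\le p$ on $\Delta$. Thus every binary $x$ satisfies $F(x)-F(x^*)\ge D(x^*,\rho)-p^2/K$, and we take $K$ large. □

We bound $D$ from below with the volume argument of Lovász, Spencer and Vesztergombi [12]. As in [15], we then pass from determinants to the trace norm $\|M\|_*$, which is the sum of the singular values of $M$. Call *test* a finitely supported signed measure on $\Delta$ with total mass $0$ and total variation at most $2$.

**Proposition 5.** *Given $N$ sets $\mathcal A_i$ and $N$ tests $\nu_j$, let $M_{ji}=\int h_i\,d\nu_j$, and suppose that $M\ne0$.*

*(a) There are $x^*$ and $\rho$ with $D(x^*,\rho)\ge|\det M|^{1/N}/(8e)$.*

*(b) For some subfamily of the sets, there are $x^*$ and $\rho$ with*

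$$D(x^*,\rho)\ge\frac{\|M\|_*}{8e^2N(1+\ln N)}.$$

*In both cases $\rho$ is supported in the union of the supports of the tests.*

*Proof.* (a) Let $\rho$ be the probability measure proportional to $\sum_j|\nu_j|$, and let $D=\max_{x^*}D(x^*,\rho)$. We may assume that $M$ is invertible. Since the tests have mass zero,

$$\|M(x-x^*)\|_1=\sum_j\Big|\int(\max_Zr_x-r_x)\,d\nu_j\Big|\le2N\Big(\max_Zr_x-\int r_x\,d\rho\Big).$$

So $[0,1]^N$ is covered by $2^N$ translates of $\{v:\|Mv\|_1\le2ND\}$. Comparing volumes gives

$$1\le\frac{2^N(4ND)^N}{N!\,|\det M|}\le\frac{(8eD)^N}{|\det M|}.$$

(b) Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $M$. Since $\sum_{k\le N}1/k\le1+\ln N$, some $k$ satisfies $k\sigma_k\ge\|M\|_*/(1+\ln N)$.

By the Cauchy–Binet formula, the sum of the squared $k\times k$ minors of $M$ is the $k$-th elementary symmetric function of the $\sigma_j^2$. It is thus at least $\sigma_k^{2k}$. There are at most $(eN/k)^{2k}$ such minors, so one of them has absolute value at least $(k\sigma_k/(eN))^k$. Apply (a) to the corresponding sets and tests. □

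We can now determine the gap. Let $G_\gamma(T)$ be its supremum over normalized instances with $T$ constraints, any $p$ and $q$, and budgeted sets whose budgets all equal $\gamma$. Let $G(T)$ be the supremum when the integer budgets are arbitrary.

**Proposition 6.** *For $T\ge2$ and $1\le\gamma\le T-1$,*

$$c\,T^{-9/2}\binom{T-2}{\gamma-1}\frac{T!}{\pi^T}\ \le\ G_\gamma(T)\ \le\ C\,T^{5/2}\binom{T-2}{\gamma-1}\frac{T!}{\pi^T},$$

*and*

$$c\,T^{-5}\Big(\frac2\pi\Big)^TT!\ \le\ G(T)\ \le\ C\,T^{2}\Big(\frac2\pi\Big)^TT! .$$

*The lower bounds hold with nonnegative data and with $B$ and $d$ certain.*

The lower bound uses Kronecker powers of a triangular matrix, as Matoušek, Nikolov and Talwar [15] do for boxes. We extract such a power from the functions $h_i$ by a finite difference. On a grid of side $n$ this costs a single factor $n$, while each of $T-1$ coordinates gains a factor close to $(\ln n)/\pi$. The choice $\ln n\simeq T$ produces the factorial.

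*Proof.* The upper bounds follow from (2) and Proposition 3, since $\max_\gamma\binom{T-2}{\gamma-1}$ has order $2^T/\sqrt T$. It remains to bound $G_\gamma(T)$ from below. Put

$$n=\lceil e^{T+\pi}\rceil,\qquad N=n^{T-1},\qquad\theta=1+\frac1n,\qquad\tau=\frac{\theta^{-n}}T\ge\frac1{eT}.$$

*The columns.* For each $a\in\{1,\dots,n\}^{T-1}$, take the budgeted set with budget $\gamma$, nominal column $(1,\dots,1)$ and deviations

$$\Gamma_a=(\theta^{a_1-n},\dots,\theta^{a_{T-1}-n},1).$$

This set is contained in $[0,1]^T$.

*The tests.* For each $b\in\{1,\dots,n\}^{T-1}$, let

$$\lambda^b=\Big(\frac{\theta^{1-b_1}}T,\dots,\frac{\theta^{1-b_{T-1}}}T,\tau\Big),\qquad\mu=\Big(0,\dots,0,\frac\tau n\Big).$$

Every coordinate of $\lambda^b+\mu$ is at most $1/T$. Write $[\lambda]$ for the mass $\|\lambda\|_1$ placed at $\lambda/\|\lambda\|_1$. Then $\nu_b=[\lambda^b]+[\mu]-[\lambda^b+\mu]$ is a test, and homogeneity gives

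$$M_{ba}=h_a(\lambda^b)+h_a(\mu)-h_a(\lambda^b+\mu).$$

The linear part of $h_a$ cancels in this expression. For $t<T$, coordinate $t$ of $\Gamma_a\circ\lambda^b$ is $\tau\theta^{a_t-b_t+1}$. It is at least $\tau\theta$ if $a_t\ge b_t$, and at most $\tau$ otherwise. Adding $\mu$ moves the last coordinate from $\tau$ to $\tau\theta$.

Let $j(a,b)=|\{t:a_t\ge b_t\}|$. The move increases $\operatorname{top}_\gamma$ by $\tau/n$ if $j(a,b)<\gamma$, and leaves it unchanged otherwise. Also $\operatorname{top}_\gamma(\Gamma_a\circ\mu)=\tau/n$. Hence

$$M=\frac\tau nE,\qquad E_{ba}=\mathbf 1[j(a,b)\ge\gamma].$$

*The trace norm.* Let $L$ be the $n\times n$ matrix with $L_{uv}=\mathbf 1[v\ge u]$, and let $J$ be the all-one matrix of the same size. Newton's formula gives

$$\mathbf 1[j\ge\gamma]=\sum_{k\ge\gamma}(-1)^{k-\gamma}\binom{k-1}{\gamma-1}\binom jk .$$

So $E$ is a linear combination of Kronecker products of $T-1$ factors, each equal to $L$ or $J$. The coefficient of $L^{\otimes(T-1)}$ is $\pm\binom{T-2}{\gamma-1}$. The orthogonal projection $\Pi=I-J/n$ satisfies $\Pi J=0$, and therefore

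$$\Pi^{\otimes(T-1)}E=\pm\binom{T-2}{\gamma-1}(\Pi L)^{\otimes(T-1)}.$$

The singular values of $L$ are $1/\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)$ for $j=1,\dots,n$ (see [15]). The $j$-th one is at least $n/(\pi j)$, so $\|L\|_*\ge(n\ln n)/\pi$. The matrix $JL/n$ has rank one and entries in $[0,1]$, so its trace norm is at most $n$. Thus

$$\|\Pi L\|_*\ge n\,\frac{\ln n-\pi}\pi\ge\frac{nT}\pi .$$

The trace norm is multiplicative under Kronecker products and does not increase under orthogonal projections. It follows that

$$\frac{\|M\|_*}N\ge\frac\tau n\binom{T-2}{\gamma-1}\Big(\frac T\pi\Big)^{T-1}\ge\frac c{T^2}\binom{T-2}{\gamma-1}\Big(\frac T{e\pi}\Big)^T .$$

We have $1+\ln N\le CT^2$ and $(T/e)^T\ge T!/(e\sqrt T)$. Propositions 5(b) and 4 now give the lower bound. □

## 5 Other uncertainty sets

Section 5.2 of [7] replaces the budgeted set of the right-hand side by any polytope with known vertices. The same replacement for the first-stage columns changes the answer to our question. Let $H(T,p)$ be the supremum of the gap over normalized instances with $T$ constraints, $p$ binary variables and arbitrary compact sets $\mathcal A_i$.

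**Proposition 7.** *For fixed $T$, as $p\to\infty$,*

$$H(T,p)=\begin{cases}O(1)&\text{if }T\le3,\\ O(\log p)&\text{if }T=4,\\ \Theta_T\big(p^{(T-4)/(2T-2)}\big)&\text{if }T\ge5.\end{cases}$$

*For $T\ge5$, the lower bound holds when every $\mathcal A_i$ is a segment, all data are nonnegative, and $B$ and $d$ are certain.*

The upper bounds are proved in Annex 1 and the lower bound in Annex 2. Thus five constraints and two extreme scenarios per column suffice for an unbounded gap. We do not know whether $H(4,p)$ is bounded.

The exponent comes from the approximation of zonoids. There the lower bound is due to Bourgain, Lindenstrauss and Milman [8], and the upper bound to Matoušek [14] and Siegel [17]. These results concern sums of segments and two-sided errors. Proposition 7 adds two facts: arbitrary sets are no worse than segments when $T\ge5$, and the error occurs as a gap between optimal values.

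## 6 Application to a production problem

The instances of Proposition 4 may have a complicated recourse matrix. We now show that the gap remains exponential with the simplest one.

In the production problem of [7, Section 6.2], opening site $i$ costs $\alpha_i$ and yields a vector $A_i$ of $T$ products. Missing units of product $t$ are bought at price $\beta_t$. We let the outputs $A_i$ be uncertain and put no limit on purchases. Then $B$ is the identity matrix, and the condition $Q(B)\subseteq\Delta_0$ reads $\sum_t\beta_t\le1$.

**Proposition 8.** *Every normalized instance with $B=I$ has gap at most $C\,2^{T/2}$. For every $T\ge2$, some such instance has gap at least $c\,T^{-7/2}\,2^{T/2}$. This instance has nonnegative data, a certain demand, at most $2^{T+1}$ sites, and budgeted outputs with a common budget.*

*Proof.* *Upper bound.* The maximum over $\lambda$ in (1) is attained at one of the $2^T$ vertices of the box $Q(I)$. So it suffices to control $N=2^T+1$ linear forms in $x$, including $\alpha x$, whose coefficients lie in $[-1,1]$.

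This is the setting of Spencer's theorem [19]. First move, without changing these forms, to a point with at most $N$ fractional coordinates. When $p'$ fractional coordinates remain, apply (R3) to them with all thresholds equal to $4\sqrt{\ln(16N/p')}$. Each form changes by at most $4\sqrt{p'\ln(16N/p')}$, and $p'$ is at least halved. The total change is at most $C\sqrt N$.

*Lower bound.* Let $\ell=\lfloor T/2\rfloor$ and $1\le\gamma\le\ell$. For $U\subseteq\{1,\dots,T\}$, let $\mathcal A_U$ have nominal column $(1,\dots,1)$, deviations $\mathbf 1_U$ and budget $\gamma$. Then

$$h_U(\mathbf 1_S)=-|S|+\min(\gamma,|U\cap S|).$$

Fix a set $S_0$ of size $\ell$. For $|S|=\ell$, let $\nu_S$ be the unit mass at $\mathbf 1_S/\ell$ minus the unit mass at $\mathbf 1_{S_0}/\ell$. For the other sets $S$, let $\nu_S=0$. Denote the resulting $2^T\times2^T$ matrix by $M^\gamma$.

Taking successive differences, we find numbers $b_\gamma$ with $|b_\gamma|\le4$ such that

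$$(-1)^j=1+\sum_{\gamma=1}^\ell b_\gamma\min(\gamma,j)\qquad(0\le j\le\ell).$$

For $|S|=\ell$, row $S$ of $\ell\sum_\gamma b_\gamma M^\gamma$ is therefore $v_S-v_{S_0}$, where $v_S=((-1)^{|U\cap S|})_U$. The vectors $v_S$ are orthogonal and have norm $2^{T/2}$. Projecting the rows orthogonally to $v_{S_0}$ shows that this matrix has trace norm at least $\big(\binom T\ell-1\big)2^{T/2}$. Hence some $\gamma$ satisfies

$$\|M^\gamma\|_*\ge\frac{\binom T\ell-1}{4\ell^2}\,2^{T/2}\ge c\,T^{-5/2}\,2^{3T/2}.$$

Fix this $\gamma$. Proposition 5(b) gives a family $\mathcal U$ of sets $U$, a point $x^*\in[0,1]^{\mathcal U}$ and a measure $\rho$ on the points $\mathbf 1_S/\ell$ with $|S|=\ell$, such that

$$D(x^*,\rho)\ge c\,T^{-7/2}2^{T/2}.$$

Put $x^*_U=0$ for $U\notin\mathcal U$. Take $\beta_t=1/T$ and two kinds of sites:

- for each $U\in\mathcal U$, a site with output set $\mathcal A_U$ and cost $\alpha_U=-\frac\ell T\int h_U\,d\rho\in[0,1]$;
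- for every $U$, a site with output set $(1-x_U^*)\mathcal A_U$ and cost $0$.

Opening a site of the second kind never increases $F$, so we open all of them.

The sum $\sum_Uh_U(\mathbf 1_S)$ depends only on $j=|S|$. We denote it by $\phi(j)$. If $X_j$ is binomial with parameters $j$ and $1/2$, then

$$\phi(j+1)-\phi(j)=-2^T+2^{T-1}\Pr(X_j<\gamma).$$

So $\phi$ is decreasing and concave. Give every product the demand $d_0=\phi(\ell-1)-\phi(\ell)$. Then $jd_0+\phi(j)$ is maximal at $j=\ell$, and (1) becomes

$$F(x)=\alpha x+\frac1T\max_S\big[\,|S|d_0+\phi(|S|)+r_x(\mathbf 1_S)\big].$$

Restricting the maximum to sets of size $\ell$, we obtain $F(x)-F(x^*)\ge\frac\ell TD(x^*,\rho)$ for every binary $x$. Since $\ell/T\ge1/3$, the proof is complete. □

## Annex 1: rounding for arbitrary uncertainty sets

We prove the upper bounds of Proposition 7. As in [14, 17], we combine partial rounding with affine approximations on finer and finer nets. Their nets rely on the hyperplanes along which the support functions of segments are not smooth. For general sets we use nets on the graph of an average subgradient, an idea taken from Dudley's approximation of convex bodies [9].

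Let $n=T-1$. Identify the hyperplane $\sum_t\lambda_t=1$ isometrically with $\mathbb R^n$, so that $\Delta$ lies in the unit ball $\mathbb B$. The restrictions $f_i$ of $h_i/\sqrt T$ are convex and 1-Lipschitz. Write $f(z)=(f_i(z))_i\in\mathbb R^p$. Choose subgradients $s_i(z)$, and put

$$s(z)=\frac1p\sum_is_i(z),\qquad\psi(z)=z+s(z).$$

On $\mathbb B$ we have $\|\psi\|_2\le2$.

*The nets.* For $k\ge0$, let $\mathcal N_k\subset\mathbb B$ be a maximal set whose images under $\psi$ are pairwise more than $\delta=2^{-k}$ apart. Comparing volumes gives $|\mathcal N_k|\le(5\cdot2^k)^n$. For each $z\in\mathbb B$, choose $z_k\in\mathcal N_k$ with $\|\psi(z)-\psi(z_k)\|_2\le\delta$. Expanding the square and using the monotonicity of $s$, we get

$$\|z-z_k\|_2\le\delta,\qquad\langle s(z)-s(z_k),z-z_k\rangle\le\delta^2/2 .$$

*The approximations.* Let $g_k(z)\in\mathbb R^p$ have coordinates $f_i(z_k)+\langle s_i(z_k),z-z_k\rangle$. It belongs to a subspace $V(z_k)$ of dimension at most $T$, which depends only on $z_k$. By convexity,

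$$0\le f_i(z)-g_k(z)_i\le\langle s_i(z)-s_i(z_k),z-z_k\rangle .$$

These differences are each at most $2\delta$, and their sum is at most $p\delta^2/2$. Hence

$$\|f(z)-g_k(z)\|_2\le\sqrt p\;2^{-3k/2}.\tag{7}$$

For $k\ge1$ we have $\|\psi(z_{k-1})-\psi(z_k)\|_2\le3\cdot2^{-k}$. Comparing volumes again, each value of $z_k$ occurs with at most $4^n$ values of $z_{k-1}$. For each pair that occurs, choose an orthonormal basis of $V(z_{k-1})+V(z_k)$. The union $\mathcal E_k$ of these bases has at most $a2^{kn}$ elements, where $a=2T\cdot20^n$.

*One rounding step.* Suppose that $p\ge p_0:=48a2^n$. Let $k_0\ge1$ be the largest integer with $3a2^{k_0n}\le p/16$. Give $\alpha$ the threshold $0$. For $k\ge k_0$, give the vectors of $\mathcal E_k$ the threshold $c_k=4\sqrt{T(k-k_0)}$. The condition of (R3) holds, because

$$1+a2^{k_0n}\sum_{j\ge0}(2^ne^{-T})^j\le3a2^{k_0n}.$$

Let $x$ be the resulting point. Then $x-x^*$ is orthogonal to $\alpha$ and to every $g_{k_0}(z)$. By (7),

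$$f(z)=g_{k_0}(z)+\sum_{k>k_0}\big(g_k(z)-g_{k-1}(z)\big).$$

Expanding each difference in its orthonormal basis gives

$$|\langle x-x^*,f(z)\rangle|\le\sum_{k>k_0}\sqrt{2T}\,c_k\cdot2\sqrt p\;2^{-3(k-1)/2}\le C_T\sqrt p\;2^{-3k_0/2}\le C_T\,p^{\zeta},$$

where $\zeta=\frac12-\frac3{2n}=\frac{T-4}{2T-2}$. By homogeneity the bound extends from $\Delta$ to $\Delta_0$. Thus $\operatorname{err}(x,x^*)\le C_Tp^\zeta$.

*Iteration.* Repeat this step on the fractional coordinates until fewer than $p_0$ remain, and round these arbitrarily. The successive numbers of fractional coordinates satisfy $p_1\le p$ and $p_{j+1}\le p_j/2$. The total error is at most $2p_0+C_T\sum_{j\ge1}p_j^\zeta$. This is $O(1)$ if $\zeta<0$, $O(\log p)$ if $\zeta=0$, and $O_T(p^\zeta)$ if $\zeta>0$. We conclude by (2). □

## Annex 2: a lower bound for segments

We prove the lower bound of Proposition 7 by applying Proposition 5(a) to random segments. Let $n=T-1\ge4$. For $z\in[0,1]^n$, put

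$$\lambda(z)=\Big(\frac{z_1}T,\dots,\frac{z_n}T,\ 1-\frac1T\sum_tz_t\Big)\in\Delta .$$

*The columns.* Choose $u$ uniformly on the unit sphere $\mathbb S^{n-1}$ and, independently, $b$ uniformly in $[-\sqrt n,\sqrt n]$. Let

$$v=\frac1{4T}(Tu_1-b,\dots,Tu_n-b,-b).$$

The segment with endpoints $\frac12\mathbf 1\pm v$ lies in $[0,1]^T$. Its function $h$ satisfies

$$h(\lambda(z))=-\frac12+\frac{|\langle u,z\rangle-b|}{4T}.$$

*The tests.* Let $\ell$ be a positive integer, $\delta=1/(3\ell)$ and $p=(3\ell)^n/3$. Partition the grid $\delta\{1,\dots,3\ell\}^n$ into $p$ triples of consecutive points along the first axis. The test $\nu_j$ puts the masses $\frac12,-1,\frac12$ on the images under $\lambda(\cdot)$ of the $j$-th triple.

*The second moments.* Let $X=(\int h\,d\nu_j)_j\in\mathbb R^p$ and $\mathcal G=\mathbb E\,XX^{\mathsf T}$. Given $w\in\mathbb R^p$, let $a_z$ be the mass of $\sum_jw_j\nu_j$ at $\lambda(z)$. Then $\sum_za_z^2=\frac32\|w\|_2^2$. Put

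$$g_u(b)=\sum_za_z|\langle u,z\rangle-b|,\qquad\hat a(\xi)=\sum_za_ze^{-\mathrm i\langle\xi,z\rangle}.$$

We have $\langle w,X\rangle=g_u(b)/(4T)$. The tests annihilate affine functions, so $g_u$ vanishes outside $[-\sqrt n,\sqrt n]$. Its second derivative consists of the masses $2a_z$ at the points $\langle u,z\rangle$. Its Fourier transform at $s\neq0$ is therefore $-2\hat a(su)/s^2$. Plancherel's theorem and polar coordinates give

$$\int_{\mathbb S^{n-1}}\int_{\mathbb R}g_u(b)^2\,db\,du=\frac4\pi\int_{\mathbb R^n}\frac{|\hat a(\xi)|^2}{\|\xi\|_2^{n+3}}\,d\xi .$$

On the cube $[-\pi/\delta,\pi/\delta]^n$ we have $\|\xi\|_2\le\pi\sqrt n/\delta$, and the integral of $|\hat a|^2$ equals $(2\pi/\delta)^n\sum_za_z^2$. Keeping only this cube, we obtain

$$w^{\mathsf T}\mathcal Gw\ge c_T\,\delta^3\|w\|_2^2 .$$

*The determinant.* Take $p$ independent random segments, so that the columns of $M$ are independent copies of $X$. Expanding both determinants in $(\det M)^2$ gives

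$$\mathbb E(\det M)^2=p!\,\det\mathcal G\ge(c_T\,p\,\delta^3)^p .$$

Some choice of the segments therefore satisfies

$$|\det M|^{1/p}\ge c_T\sqrt{p\,\delta^3}\ge c_T\,p^{(T-4)/(2T-2)}.$$

Propositions 5(a) and 4 turn it into an instance with a gap of this order. For any other large $p$, take the largest $\ell$ with $(3\ell)^n/3\le p$ and add zero columns of cost zero. □
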